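\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{mtheorem}{Meta-Theorem}
\newtheorem*{massumption}{Meta-Assumption}
\setlist[enumerate]{label=\roman*)}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CA}{\mathcal{A}}

\title{Fast Approximate Pareto Optimality in Large Markets\\ via Price Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer reallocates $k$ goods among $n$ price-taking agents whose utilities over their own bundles are unknown. It can post linear budgets and observe choices, and it seeks an efficient allocation that harms nobody. Walrasian prices would achieve this, but in general they cannot be found with $\mathrm{poly}(k,1/\eps)$ demand observations. We show that random prices get around this obstacle. In each round, let every agent trade from her current bundle at a price drawn independently from a common lottery, with budgets that distribute the value of the supply. For \emph{any} sequence of lotteries, and arbitrary upper semicontinuous, locally nonsatiated utilities, the unexploited gains from trade fall below $\eps$ within $O(k^3\log(2n)\log(1/\eps))$ expected rounds. Lotteries that nearly clear the market in expectation are easy to find. Consequently, when holdings are bounded by $R$ and $n\ge\mathrm{poly}(k,R/\eps)$, the designer reaches an $\eps$-efficient allocation with high probability from $\mathrm{poly}(k,\log(R/\eps))$ observations of \emph{aggregate} demand. No agent's utility ever falls, and supply is exceeded by at most $\eps$ per capita. No convexity or substitutability of preferences is needed. For concave, monotone, Lipschitz utilities we also treat populations of every size. Using personalized prices and $\mathrm{poly}(k,\log(n/\eps))$ rounds of observations, a deterministic procedure finds an exactly feasible allocation that is individually rational and weakly Pareto optimal up to $\eps$.
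\end{abstract}

\section{Introduction}

Consider a group of self-interested agents who draw on common resources, such as bandwidth or emission permits. A designer wants the resources to be used efficiently, and must leave each agent as well off as she is now. It has no model of the agents' utilities and receives no reports of them. It can only offer budget constraints and watch what is chosen.

Snow and Krishnamurthy \cite{SK} propose to do mechanism design from such observations. They measure a \emph{Pareto gap} by revealed preferences and adjust the mechanism until the gap closes. Their guarantee is asymptotic, and they ask what can be said after finitely many iterations. For the allocation of shared resources, a known lower bound stands in the way. The natural target is a Walrasian price, and no rule that observes excess demand finds one in polynomially many periods in all markets \cite{PY}.

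This paper shows that efficiency and individual rationality can nevertheless be reached quickly. The designer plays a mixed strategy over prices and lets the agents retrade.

\subsection{Main Result. Efficient Allocation from Observed Demand}

There are $n$ agents and $k$ goods. Aggregate quantities are measured per capita. The \emph{surplus} of an allocation is the amount of every good that could be withdrawn from the supply while keeping all agents as well off. Its \emph{overdraft} is the amount by which it exceeds the supply. A \emph{probing round} offers one linear budget to each agent. Section~\ref{sec:model} gives precise definitions.

\begin{massumption}\leavevmode
\begin{enumerate}
\item Non-parametric utilities: each agent has an unknown, upper semicontinuous, locally nonsatiated utility that depends only on her own bundle.
\item Shared constraints: the agents are coupled through a known polyhedral constraint on their total consumption.
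\item One-shot behavior: an agent who is offered a budget picks a best bundle in it, without regard to later rounds.
\end{enumerate}
\end{massumption}

\begin{mtheorem}[Informal Statement of Results]\leavevmode
\begin{enumerate}
\item (Pareto Gap) A linear program built from the record of voluntary trades gives the largest surplus compatible with that record (Proposition~\ref{prop:gap}).
\item (Universal Convergence) Suppose that agents repeatedly trade at prices drawn independently from a common lottery, with budgets that distribute the value of the supply. However the lotteries are chosen, the gap falls below $\eps$ within $O(k^3\log(2n)\log(1/\eps))$ expected rounds (Theorem~\ref{thm:universal}).
\item (Aggregate Demand Suffices) Suppose that holdings are bounded by $R$ and $n\ge\mathrm{poly}(k,R/\eps)$. From $\mathrm{poly}(k,\log(R/\eps))$ observations of aggregate demand, the designer reaches surplus and overdraft at most $\eps$ with high probability. No utility ever decreases (Theorem~\ref{thm:large}).
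\item (Exact Feasibility) Suppose that utilities are concave, nondecreasing and $1$-Lipschitz on $\reals^k_+$. For every $n$, $\mathrm{poly}(k,\log(n/\eps))$ probing rounds with personalized prices and individual observations yield an exactly feasible allocation. No agent loses more than $\eps$, and no feasible allocation gives all agents a further $\eps$ (Theorem~\ref{thm:exact}).
\end{enumerate}
\end{mtheorem}

\subsection{Motivation. Randomizing the Price}

A common price does two jobs. It equates the agents' marginal valuations, and it balances demand with supply. Finding one price that does both is a fixed point problem. Our procedure separates the two jobs, and repeats the following steps.
\begin{enumerate}
\item \emph{Probing.} The designer finds a lottery over at most $k$ prices under which expected demand nearly fits the supply. Walras' law makes this a convex problem, whatever the preferences.
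\item \emph{Assignment.} Each agent draws a price from the lottery. In a large population, realized demand is close to expected demand.
\item \emph{Trade.} Each agent trades at her own price, and her new bundle becomes her endowment.
\end{enumerate}
One round leaves gains from trade, since different agents have faced different prices. The next lottery may be unrelated to the previous one, since wealth has moved and income effects are unrestricted. The main work of the paper is to show that the remaining gains are exhausted quickly all the same.

The proof follows hypothetical allocations that the data have not yet ruled out as improvements, which we call \emph{witnesses}. We track the witnesses that are spread most evenly over the population, as measured by relative entropy. Because all agents face the same price distribution, each round forces these witnesses to move, and their relative entropy rises by a constant in expectation. Relative entropy is bounded, so one of the witnesses soon ceases to exist. Each time this happens a determinant of supporting prices doubles, which can occur only $k\log_2(1/\eps)$ times.

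\paragraph{Scope.} Unlike \cite{SK}, we exclude direct payoff externalities. Some restriction is unavoidable: a term in one agent's utility that depends only on the others' actions changes welfare but changes no choice \cite{ZLCS}; see also \cite{BBS}. We count observations and trading rounds, and not arithmetic operations.

\subsection{Context and Literature}

\subsubsection{Design from Revealed Preferences}
The gap in \cite{SK} tests optimality within the product of the individual constraint sets. In our model its inequalities always hold, by Afriat's theorem \cite{Afriat}, so a different gap is needed to detect misallocation across agents. Ours combines Varian's bounds on preferred sets \cite{Varian} with the classical notion of distributable surplus \cite{Debreu,Luenberger}. Chambers and Echenique \cite{CE} characterize the allocations that are efficient for \emph{some} utilities consistent with the data, whereas we require approximate efficiency for \emph{all} of them. Gupta et al.\ \cite{Gupta} reach Pareto stationary points from ordinal feedback, asymptotically and under strong convexity.

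\subsubsection{Price Adjustment}
Papadimitriou and Yannakakis \cite{PY} prove that no rule based on past prices and excess demands reduces excess demand to $\eps$ in $\mathrm{poly}(k,1/\eps)$ periods in every market with strictly concave utilities; see also \cite{HPV}. Polynomial bounds are known under gross substitutes \cite{BGH}, quasi-linearity \cite{PLW}, or stability and elasticity conditions \cite{Goktas}. Suitably dispersed \emph{incomes} make market demand monotone \cite{Hildenbrand,Nguyen}, but imposing such incomes overrides the agents' endowments. Our results are consistent with \cite{PY}, because the final allocation need not be Walrasian for the initial endowments.

\subsubsection{Trade Out of Equilibrium}
Convergence of voluntary trade to the Pareto set is classical \cite{Uzawa,Smale}, and has been proved for stochastic processes as well \cite{HRR}. Recent treatments include \cite{DJR,Dognini}. These are limit theorems. Axtell \cite{Axtell} argues that decentralized exchange has polynomial complexity, with a convergence rate that depends on the economy. We know of no earlier process driven by observed demand whose rate is polynomial in $k$ and $\log(1/\eps)$ uniformly over preferences.

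\subsubsection{Tools}
Lemma~\ref{lem:clear} is an instance of the ellipsoid-against-hope method \cite{PR,NOR}, in the form used for expected variational inequalities \cite{EVI}. We also use the basis exchange behind barycentric spanners \cite{AK}, Csisz\'ar's inequality for entropy projections \cite{Csiszar}, and Shapley--Folkman rounding \cite{Starr}. The new ingredient is the witness potential of Appendix~\ref{sec:potential}, which underlies all three theorems.

\subsubsection*{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:gap} defines the Pareto gap and states the universal convergence theorem. Section~\ref{sec:design} gives the algorithm for large markets, and Section~\ref{sec:exact} treats populations of any size. All proofs are in the appendix.

\section{Resource Allocation. Background and Preliminaries.}
\label{sec:model}

\subsection{Market Structure}

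Let $k\ge2$. Each agent $i\in[n]$ holds a bundle in $\CA=[0,R]^k$, where $R\ge2$. We allow $R=\infty$, meaning $\CA=\reals^k_+$. An allocation is a vector $x=(x_1,\dots,x_n)\in\CA^n$, and $\bar x=\frac1n\sum_ix_i$. We write $\Delta$ for the probability simplex in $\reals^k$, $e_l$ for the unit vectors, and $\one$ for the all-ones vector. Logarithms without a base are natural.

The supply is a known polytope $\Omega_0\subset[0,1]^k$, and disposal is free. Put
\[
\Omega=\Omega_0-\reals^k_+,\qquad h(q)=\max_{z\in\Omega}q\cdot z\quad(q\in\reals^k_+).
\]
Units are chosen so that $h(e_l)=1$ for each good $l$. An allocation is \emph{feasible} if $\bar x\in\Omega$. Pure exchange is the case $\Omega_0=\{\one\}$. The initial allocation $x^0$ is feasible.

\begin{assumption}[Utility Functions]
\label{as:util}
Each utility $f_i:\CA\to\reals$ is upper semicontinuous. It is locally nonsatiated except possibly at $R\one$: every neighborhood of any other point contains a strictly better point of $\CA$.
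\end{assumption}

A \emph{budget} is a pair $(p,w)$, where $p\in\Delta$ is strictly positive and $w$ is a real number with $0\le w\le R$. Offered this budget, agent $i$ selects a maximizer of $f_i$ on $\{y\in\CA:p\cdot y\le w\}$, with an arbitrary fixed rule for ties. As in t\^atonnement, a probe does not change her holding. If the designer \emph{executes} the budget, the selected bundle becomes her holding.

\subsection{Design Objective. Efficiency and Participation}

\begin{definition}[Surplus and Overdraft]
The surplus and the overdraft of an allocation $x$ are
\begin{align*}
S(x)&=\sup\{s\in\reals:\ \exists y\in\CA^n,\ \ \bar y+s\one\in\Omega,\ \ f_i(y_i)\ge f_i(x_i)\ \forall i\},\\
\xi(x)&=\min\{s\ge0:\ \bar x-s\one\in\Omega\}.
\end{align*}
\end{definition}

The designer wants $S(x)$ and $\xi(x)$ to be small, subject to \emph{individual rationality}: $f_i(x_i)\ge f_i(x_i^0)$ for all $i$.

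\section{Certifying Efficiency: A Pareto Gap via Revealed Preferences}
\label{sec:gap}

\subsection{Formulating the Pareto Gap}

Suppose that in round $t=1,2,\dots$ the budget $(p_i^t,w_i^t)$ is executed for agent $i$, resulting in the holding $x_i^t$. The trades are \emph{voluntary} if $w_i^t\ge p_i^t\cdot x_i^{t-1}$ always. In that case no utility ever decreases. Define
\begin{equation}
\label{eq:Y}
Y_i^t=\{y\in\CA:\ p_i^s\cdot y\ge w_i^s\ \text{ for } 1\le s\le t\}.
\end{equation}
The \emph{Pareto gap} after round $t$ is the value of the linear program
\begin{equation}
\label{eq:G}
G_t=\max\{s\in\reals:\ \bar y+s\one\in\Omega,\ \ y_i\in Y_i^t\ \forall i\}.
\end{equation}
It is nonincreasing in $t$. For its dual form, let
\[
K_t=\frac1n\sum_iY_i^t-\Omega,\qquad
\sigma_t(q)=h(q)-\frac1n\sum_i\min_{y\in Y_i^t}q\cdot y\quad(q\in\reals^k_+).
\]
The set $K_t$ is a polyhedron with $K_t+\reals^k_+=K_t$, so separation gives
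\begin{equation}
\label{eq:dual}
K_t=\{v:\ -q\cdot v\le\sigma_t(q)\ \ \forall q\ge0\},\qquad G_t=\min_{q\in\Delta}\sigma_t(q).
\end{equation}

\begin{proposition}
\label{prop:gap}
Let Assumption~\ref{as:util} hold, and let $x=x^T$ result from $T\ge1$ rounds of voluntary trades.
\begin{enumerate}
\item $S(x)\le G_T$.
\item $G_T$ is the supremum of $S(x)$ over all utilities satisfying Assumption~\ref{as:util} for which the executed choices are optimal.
\item If $q\in\Delta$ minimizes $\sigma_T$, then
\[
\frac1n\sum_i\Big(q\cdot x_i-\inf\{q\cdot y:\ f_i(y)\ge f_i(x_i)\}\Big)\le G_T+\xi(x).
\]
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{pf:gap}. \end{proof}

Each term in iii) is nonnegative. So when the gap and the overdraft are small, a single price $q$ nearly supports the agents' bundles on average.

\subsection{Main Result I. Convergence under Arbitrary Price Lotteries}

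\begin{definition}[Price-Lottery Process]
\label{def:process}
In each round, given the history, the designer chooses a finitely supported distribution $\lambda$ on strictly positive prices in $\Delta$. For each $p$ in its support it chooses wealths $w_i(p)$ with
\begin{equation}
\label{eq:wealth}
p\cdot x_i\le w_i(p)\le R,\qquad \frac1n\sum_iw_i(p)\ge h(p),
\end{equation}
where $x$ is the current allocation. Prices $p_1,\dots,p_n$ are drawn, each with law $\lambda$, and the budgets $(p_i,w_i(p_i))$ are executed. Either the draws are independent, or $\lambda$ has at most $k^2$ atoms and the draws are coupled arbitrarily.
\end{definition}

The second condition in \eqref{eq:wealth} says that the designer withholds none of the value of the supply. In pure exchange with $\bar x=\one$, the usual wealths $w_i(p)=p\cdot x_i$ satisfy \eqref{eq:wealth}.

\begin{theorem}
\label{thm:universal}
Let Assumption~\ref{as:util} hold, let $\eps\in(0,\frac12]$, and put $\Lambda=\min\{2n,R/\eps\}$. In every price-lottery process, the first time $\tau$ at which $G_\tau\le\eps$ satisfies
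\begin{equation}
\label{eq:T0}
\E\,\tau\le T_0:=440\,k^2\big(1+k\log_2(1/\eps)\big)\log\Lambda .
\end{equation}
Moreover, $\mathbb P(\tau>m\lceil2T_0\rceil)\le2^{-m}$ for every integer $m\ge1$.
\end{theorem}
\begin{proof} See Appendix~\ref{pf:universal}. \end{proof}

\noindent\emph{Remarks}:
\begin{enumerate}
\item \emph{Uniformity}: The bound involves no feature of the preferences, and the lotteries may be chosen by an adversary. When $R<\infty$, it gives a number of rounds that does not grow with the population.
\item \emph{Feasibility}: The theorem says nothing about the overdraft. Indeed, a single common price closes the gap in one round, but may overdraw the supply badly. Since every lottery makes progress toward efficiency, the designer is free to choose lotteries with only feasibility in mind.
\end{enumerate}

\section{Mechanism Design using Market-Clearing Lotteries}
\label{sec:design}

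\subsection{Clearing the Market in Expectation}

\begin{lemma}[cf.\ \cite{PR,NOR,EVI}]
\label{lem:clear}
Let $\Sigma\subseteq\Delta$ be a $(k-1)$-dimensional simplex, and let $\eta>0$. Let $Z$ map the relative interior of $\Sigma$ to $[-B,B]^k$, with $p\cdot Z(p)\le0$. From $O(k\log(2+B/\eta))$ evaluations of $Z$, one can find a distribution $\lambda$ on at most $k$ of the evaluated points such that $q\cdot\E_\lambda Z\le\eta$ for all $q\in\Sigma$.
\end{lemma}
\begin{proof} See Appendix~\ref{pf:clear}. \end{proof}

Let $R<\infty$. Along with a price $p$, the designer announces a dividend rate $\theta(p)$, which returns unused supply to the agents:
\begin{equation}
\label{eq:dividend}
w_i(p)=p\cdot x_i+\theta(p)\,(R-p\cdot x_i),\qquad
\theta(p)=\frac{(h(p)-p\cdot\bar x)^+}{R-p\cdot\bar x},
\end{equation}
with $0/0=0$. Here $\theta(p)\in[0,1]$, and the average wealth is $\max\{h(p),p\cdot\bar x\}$. Thus \eqref{eq:wealth} holds. Let $x_i(p)$ be agent $i$'s choice from $(p,w_i(p))$, let $\bar x(p)$ be the average choice, and let $z(p)\in\Omega_0$ attain $h(p)$.

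We use two ways of drawing prices from a lottery $\lambda$. With \emph{independent} draws, the designer never needs to see anything but averages. \emph{Balanced} draws use the individual choices. Consider the polytope of nonnegative matrices $(a_{ip})$, indexed by agents and atoms of $\lambda$, with
\begin{equation}
\label{eq:round}
\sum_pa_{ip}=1\ \ \forall i,\qquad \sum_{i,p}a_{ip}\,x_i(p)=\sum_{i,p}\lambda(p)\,x_i(p).
\end{equation}
Write its element $a_{ip}=\lambda(p)$ as the mean of a random vertex. Sample that vertex, and let each agent draw a price from her row. Each price then has law $\lambda$.

\begin{algorithm}[h]
\caption{Adaptive Allocation by Price Lotteries}
\label{alg:main}
\begin{algorithmic}[1]
\State Input: accuracy $\eps$ and horizon $T$. Set $\eta=\eps/(2T)$ and $x=x^0$.
\For{$t=1:T$}
\State Observe $\bar x$, and define wealths by \eqref{eq:dividend}.
\State Obtain $\lambda$ from Lemma~\ref{lem:clear}, with $\Sigma=\Delta$ and $Z(p)=\bar x(p)-z(p)-\xi(x)\one$.
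\State Draw $p_1,\dots,p_n$ from $\lambda$, by independent or balanced draws.
\State Execute the trades $x_i\gets x_i(p_i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main Result II. Polynomial Convergence in Large Markets}

\begin{theorem}
\label{thm:large}
Let Assumption~\ref{as:util} hold, let $R<\infty$, and let $\eps,\beta\in(0,\frac12]$. Evaluate $T_0$ in \eqref{eq:T0} at $\Lambda=R/\eps$, and put
\[
T=\lceil2T_0\rceil\,\lceil\log_2(2/\beta)\rceil=O\big(k^3\log^2(R/\eps)\log(1/\beta)\big).
\]
Suppose that either the draws are independent and $n\ge2(RT/\eps)^2\log(2kT/\beta)$, or the draws are balanced and $n\ge2kRT/\eps$. Then Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item It uses $O(kT\log(RT/\eps))$ probing rounds, each at a price common to all agents.
\item In every realization, no agent's utility ever decreases.
\item With probability at least $1-\beta$, we have $S(x^T)\le G_T\le\eps$, and $\xi(x^t)\le\eps$ for all $t\le T$.
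\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{pf:large}. \end{proof}

\noindent\emph{Remarks}:
\begin{enumerate}
\item \emph{Supporting Price}: On the event in iii), Proposition~\ref{prop:gap} shows that one price supports the final allocation with average error at most $2\eps$. The agents need never have traded at a common price.
\item \emph{Size of the Reserve}: With balanced draws, $\eps$ can be as small as $k^4R/n$ up to logarithmic factors. The total overdraft $n\eps$ then grows only polylogarithmically with the population.
\end{enumerate}

\section{Exact Feasibility via Personalized Prices}
\label{sec:exact}

Theorem~\ref{thm:large} needs a large population and a small reserve. Here we remove both requirements, and the bound on holdings, under a stronger assumption on utilities. The designer now probes different agents at different prices, observes their individual choices, and assigns bundles itself.

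\begin{assumption}[Concave Utilities]
\label{as:concave}
$\CA=\reals^k_+$, and each $f_i$ is concave, nondecreasing, and $1$-Lipschitz for $\|\cdot\|_\infty$.
\end{assumption}

\subsection{Line Search by Budget Probes}

The next lemma finds how far an agent is willing to move toward a target bundle. It also finds a price that nearly supports the point where she stops.

\begin{lemma}
\label{lem:line}
Let $f$ satisfy Assumption~\ref{as:concave}, let $x,c\in[0,3n]^k$, and let $\eta\in(0,1]$. Write $x^s=x+s(c-x)$. From $O(k\log^2(kn/\eta))$ budget probes, one can find $s\in[0,1]$ and $p\in\Delta$ such that:
\begin{enumerate}
\item $f(x^r)\ge f(x)-\eta$ for all $r\in[0,s]$;
\item $p\cdot c\le p\cdot x^s$;
\item $f(y)>f(x^s)+\eta$ implies $p\cdot y\ge p\cdot x^s$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{pf:line}. \end{proof}

\subsection{Main Result III. Populations of Any Size}

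\begin{theorem}
\label{thm:exact}
Let Assumption~\ref{as:concave} hold. For every $n$ and every $\eps\in(0,\frac12]$, a deterministic procedure uses $O(k^{15}\log^5(kn/\eps))$ probing rounds, with personalized budgets and individually observed choices, and returns an allocation $x$ such that:
\begin{enumerate}
\item $x$ is feasible;
\item $f_i(x_i)\ge f_i(x_i^0)-\eps$ for all $i$;
\item no feasible allocation $y$ has $f_i(y_i)\ge f_i(x_i)+\eps$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof} The procedure and its analysis are in Appendix~\ref{pf:exact}. \end{proof}

\noindent\emph{Remark}: The space of allocations has dimension $nk$, yet the number of rounds is polylogarithmic in $n$. The procedure moves all agents toward the witnesses at once. Agents who stop early are left behind, and the others absorb the resulting imbalance. We have not tried to optimize the exponents.

\section{Conclusion}

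We studied a designer who reallocates shared resources among price-taking agents and sees only their choices from linear budgets. There were three main results.\\
(i) For locally nonsatiated utilities, every price-lottery process closes the Pareto gap quickly.\\
(ii) In a large market with bounded holdings, aggregate demand suffices to choose lotteries that also keep the overdraft small. Approximate efficiency and exact individual rationality then take $\mathrm{poly}(k,\log(R/\eps))$ observations.\\
(iii) For concave, monotone, Lipschitz utilities, personalized probes give exact feasibility for any population. Efficiency and individual rationality then hold up to $\eps$.

The optimal dependence on $k$ remains open. So does the case of forward-looking agents, who could speculate on the prices of later rounds.

\begin{thebibliography}{99}\small
\bibitem{Afriat} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review}, 8, 1967.
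\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.
\bibitem{Axtell} R.~Axtell. The complexity of exchange. \emph{Economic Journal}, 115, 2005.
\bibitem{BBS} S.~Barman, U.~Bhaskar, and C.~Swamy. Computing optimal tolls in routing games without knowing the latency functions. arXiv:1505.04897.
\bibitem{BGH} X.~Bei, J.~Garg, and M.~Hoefer. Ascending-price algorithms for unknown markets. arXiv:1507.04925.
\bibitem{CE} C.~P. Chambers and F.~Echenique. Empirical welfare economics. arXiv:2108.03277.
\bibitem{Csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3, 1975.
\bibitem{Debreu} G.~Debreu. The coefficient of resource utilization. \emph{Econometrica}, 19, 1951.
\bibitem{DJR} J.~Deride, A.~Jofr\'e, and R.~T. Rockafellar. Reaching an equilibrium of prices and holdings of goods through direct buying and selling. arXiv:2305.17577.
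\bibitem{Dognini} L.~L.~B. Dognini. Stochastic non-t\^atonnement processes and the attraction principle. arXiv:2509.17248.
\bibitem{Goktas} D.~Goktas, K.~Chura, A.~E. Guneri, and A.~Greenwald. Tractable general equilibrium. arXiv:2502.11449.
\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.
\bibitem{Gupta} K.~Gupta, S.~Murthy, M.~O. Karabag, U.~Topcu, and D.~Fridovich-Keil. Cooperative bargaining games without utilities: Mediated solutions from direction oracles. arXiv:2505.14817.
\bibitem{Hildenbrand} W.~Hildenbrand. On the ``law of demand''. \emph{Econometrica}, 51, 1983.
\bibitem{HPV} M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5, 1989.
\bibitem{HRR} L.~Hurwicz, R.~Radner, and S.~Reiter. A stochastic decentralized resource allocation process. \emph{Econometrica}, 43, 1975.
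\bibitem{Luenberger} D.~G. Luenberger. Benefit functions and duality. \emph{Journal of Mathematical Economics}, 21, 1992.
\bibitem{NOR} A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35, 2010.
\bibitem{Nguyen} T.~Nguyen. What makes a market large? arXiv:2612.06241.
\bibitem{PLW} R.~Paes Leme and S.~C. Wong. Computing Walrasian equilibria: Fast algorithms and structural properties. arXiv:1511.04032.
\bibitem{PR} C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55, 2008.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. An impossibility theorem for price-adjustment mechanisms. \emph{Proceedings of the National Academy of Sciences}, 107, 2010.
\bibitem{Smale} S.~Smale. Exchange processes with price adjustment. \emph{Journal of Mathematical Economics}, 3, 1976.
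\bibitem{SK} L.~Snow and V.~Krishnamurthy. Data-driven mechanism design via multi-agent revealed preferences. arXiv:2404.15391.
\bibitem{Starr} R.~M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37, 1969.
\bibitem{Uzawa} H.~Uzawa. On the stability of Edgeworth's barter process. \emph{International Economic Review}, 3, 1962.
\bibitem{Varian} H.~R. Varian. The nonparametric approach to demand analysis. \emph{Econometrica}, 50, 1982.
\bibitem{EVI} B.~H. Zhang, I.~Anagnostides, E.~Tewolde, R.~E. Berker, G.~Farina, V.~Conitzer, and T.~Sandholm. Expected variational inequalities. arXiv:2502.18605.
\bibitem{ZLCS} B.~H. Zhang, T.~Lin, Y.~Chen, and T.~Sandholm. Learning a game by paying the agents. arXiv:2503.01976.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{sec:potential} constructs the potential, and Appendix~\ref{sec:proofs} proves the results of the main text. We use Gr\"unbaum's theorem \cite{Grunbaum} in the following form. A closed halfspace whose interior omits the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

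\section{Witnesses. An Entropy Potential}
\label{sec:potential}

In this section, $\CA\supseteq Y_i^0\supseteq Y_i^1\supseteq\cdots$ are arbitrary nonempty polyhedra. Define $G_t$, $K_t$ and $\sigma_t$ from them as in Section~\ref{sec:gap}. Fix $\eps\in(0,\frac12]$, let $\Lambda=\min\{2n,R/\eps\}\ge2$, and let $\tau$ be the first time with $G_\tau\le\eps$. Only times $t<\tau$ are considered.

\paragraph{Epochs.} Let $C_t=\{q\ge0:\sigma_t(q)\le1\}$. These sets increase with $t$ and contain $e_1,\dots,e_k$. Since $\sigma_t(q)\ge G_t\|q\|_1$ and $G_t>\eps$,
\begin{equation}
\label{eq:qbound}
\|q\|_1\le1/\eps\qquad(q\in C_t).
\end{equation}
We maintain a basis $q_1,\dots,q_k\in C_t$ of $\reals^k$, initially $e_1,\dots,e_k$. Let $b_1,\dots,b_k$ be its dual basis. At each time $t$, as long as some $q\in C_t$ and some $j$ satisfy $|q\cdot b_j|>2$, replace $q_j$ by $q$. This multiplies $|\det(q_1,\dots,q_k)|$ by $|q\cdot b_j|$. The absolute determinant starts at $1$ and is at most $\eps^{-k}$, by \eqref{eq:qbound} and Hadamard's inequality. An \emph{epoch} is a maximal interval of times that have the same basis after the replacements. The number of epochs is at most
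\[
J=1+k\log_2(1/\eps).
\]
After the replacements at time $t$, homogeneity gives
\begin{equation}
\label{eq:span}
|q\cdot b_j|\le2\sigma_t(q)\qquad(q\ge0,\ j\in[k]).
\end{equation}
By \eqref{eq:dual}, the $2k$ vectors in $V=\{\pm b_j/2:j\in[k]\}$ belong to $K_t$ throughout the epoch.

\paragraph{Witnesses.} Fix an epoch, with first time $t_0$. Let $o_i\in\reals^k$ be the point with $q_l\cdot o_i=\min\{q_l\cdot y:y\in Y_i^{t_0}\}$ for every $l$. To a pair $(y,z)\in\prod_iY_i^{t_0}\times\Omega$ assign the coordinates
\[
\zeta_{il}=\frac{q_l\cdot(y_i-o_i)}{n}\quad(i\in[n]),\qquad \zeta_{0l}=h(q_l)-q_l\cdot z.
\]
This assignment is affine and injective. The coordinates are nonnegative, and
\begin{equation}
\label{eq:mass}
\sum_{i=0}^n\zeta_{il}=\sigma_{t_0}(q_l)+q_l\cdot(\bar y-z)\le1+q_l\cdot(\bar y-z).
\end{equation}

A \emph{witness} for $v\in V$ at time $t$ is a pair $(y,z)\in\prod_iY_i^t\times\Omega$ with $\bar y-z=v$. One exists because $v\in K_t$. For a witness, each sum in \eqref{eq:mass} is at most $\frac32$, and their total over $l$ is at most $k+\frac12$. The witnesses for $v$ therefore form a nonempty polytope, which shrinks with $t$.

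For nonnegative arrays, let $D(a\|b)=\sum(a\log(a/b)-a+b)$, summed over entries. Put $\pi_{0l}=1$, and $\pi_{il}=1/n$ for $i\in[n]$. Let $(y^v(t),z^v(t))$ be the unique witness for $v$ at time $t$ whose coordinates $\zeta^v(t)$ minimize $D(\cdot\|\pi)$. The potential is
\[
\Phi_t=\sum_{v\in V}D(\zeta^v(t)\,\|\,\pi).
\]

\begin{lemma}
\label{lem:potential}
We have $0\le\Phi_t\le H:=9k^2\log\Lambda$. If $s\le t$ lie in the same epoch, then for all numbers $g^v_{il}\in[-1,1]$,
\begin{equation}
\label{eq:increase}
\Phi_t-\Phi_s\ \ge\ \sum_{v,i,l}g^v_{il}\big(\zeta^v_{il}(t)-\zeta^v_{il}(s)\big)-\sum_{v,i,l}(g^v_{il})^2\,\zeta^v_{il}(s).
\end{equation}
\end{lemma}
\begin{proof}
For a witness, every $\zeta_{il}$ is at most $\frac32$. For $i\in[n]$ we also have $n\zeta_{il}\le q_l\cdot y_i\le R/\eps$, by \eqref{eq:qbound}. Hence $\zeta_{il}/\pi_{il}\le\Lambda$ for all $i$ and $l$. It follows that $0\le\Phi_t\le2k\cdot k(\frac32\log\Lambda+2)\le H$.

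Csisz\'ar's inequality \cite[Theorem 2.2]{Csiszar} states that if $\zeta$ minimizes $D(\cdot\|\pi)$ on a convex set containing $\zeta'$, then $D(\zeta'\|\pi)-D(\zeta\|\pi)\ge D(\zeta'\|\zeta)$. It is stated for probability vectors, and applies here after normalization because all witnesses for $v$ have the same total mass. A witness at time $t$ is also a witness at time $s$, so
\[
\Phi_t-\Phi_s\ge\sum_vD(\zeta^v(t)\,\|\,\zeta^v(s)).
\]
Finally, for scalars $a,b\ge0$ and $|g|\le1$, Fenchel's inequality and the bound $e^g\le1+g+g^2$ give
\[
a\log(a/b)-a+b\ \ge\ ga-b(e^g-1)\ \ge\ g(a-b)-g^2b.\qedhere
\]
\end{proof}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:gap}}
\label{pf:gap}

i) Suppose that $y\in\CA$ and $p_i^t\cdot y<w_i^t$. Then $y\ne R\one$, so by local nonsatiation the budget contains a point better than $y$. Thus $f_i(y)<f_i(x_i^t)\le f_i(x_i)$. This proves
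\begin{equation}
\label{eq:contain}
\{y\in\CA:f_i(y)\ge f_i(x_i)\}\subseteq Y_i^T,
\end{equation}
and i) follows.

ii) The same argument shows that $p_i^t\cdot x_i^t=w_i^t$, and that each agent's executed choices satisfy the generalized axiom of revealed preference. By Afriat's theorem \cite{Afriat,Varian}, they are optimal for a continuous, strictly increasing utility $u_i$. For $M>0$, put
\[
\tilde f_i(y)=u_i(y)+M\Big(\min_{t\le T}\,(p_i^t\cdot y-w_i^t)\Big)^+.
\]
This utility satisfies Assumption~\ref{as:util}, and it equals $u_i$ on every executed budget set.

Let $y^*$ solve \eqref{eq:G}. For $\kappa>0$, let $y_i$ be the coordinatewise minimum of $y_i^*+\kappa\one$ and $R\one$. If $w_i^t=R$ for some $t$, then $Y_i^T=\{R\one\}$ and $y_i=x_i$. Otherwise $p_i^t\cdot y_i>w_i^t$ for all $t$, so $\tilde f_i(y_i)\ge\tilde f_i(x_i)$ for large $M$. For these utilities $S(x)\ge G_T-\kappa$. Together with i), this proves ii).

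iii) By \eqref{eq:contain}, the left side is at most $q\cdot\bar x-h(q)+\sigma_T(q)\le\xi(x)+G_T$. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}
\label{pf:universal}

Apply Appendix~\ref{sec:potential} to the sets \eqref{eq:Y}. Condition on the history through a time $t<\tau$, and on the lottery $\lambda$ and wealths $w_i$ of round $t+1$. Write $(y^v,z^v)$ and $\zeta^v$ for the minimizing witnesses at time $t$ and their coordinates.

\paragraph{Deficits.} Every price can be written as $p=\sum_l(p\cdot b_l)q_l$. Define
\[
\nu(p)=\Big(\sum_l(p\cdot b_l)^2\Big)^{1/2},\qquad
\alpha_l(p)=\frac{p\cdot b_l}{\nu(p)},\qquad
r_v(p)=\frac{(-p\cdot v)^+}{\nu(p)} .
\]
Since $V=\{\pm b_j/2\}$, we have
\begin{equation}
\label{eq:squares}
\sum_l\alpha_l(p)^2=1,\qquad\sum_{v\in V}r_v(p)^2=\frac14 .
\end{equation}
The deficit of agent $i$ at price $p$ is
\[
\delta_i^v(p)=\frac{w_i(p)-p\cdot y_i^v}{n\,\nu(p)} .
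\]
By \eqref{eq:wealth}, and because $\bar y^v=z^v+v$ and $p\cdot z^v\le h(p)$, we have $\sum_i\delta_i^v(p)\ge-p\cdot v/\nu(p)$. Hence $\sum_i\delta_i^v(p)^+\ge r_v(p)$. Scaling down proportionally, choose numbers $d_i^v(p)$ with
\begin{equation}
\label{eq:d}
0\le d_i^v(p)\le\delta_i^v(p)^+,\qquad\sum_id_i^v(p)=r_v(p).
\end{equation}

\paragraph{One round.} Let $p_1,\dots,p_n$ be the prices drawn, and put
\[
U=\frac13\sum_{i=1}^n\sum_vr_v(p_i)\,d_i^v(p_i),\qquad
W=\frac19\sum_{i=1}^n\sum_{v,l}r_v(p_i)^2\alpha_l(p_i)^2\,\zeta^v_{il}.
\]
We claim that if $t+1$ lies in the same epoch as $t$, then
\begin{equation}
\label{eq:drift}
\Phi_{t+1}-\Phi_t\ge U-W.
\end{equation}
Indeed, the new witnesses satisfy $p_i\cdot y_i^v(t+1)\ge w_i(p_i)$. Therefore
\[
\sum_l\alpha_l(p_i)\big(\zeta^v_{il}(t+1)-\zeta^v_{il}\big)
=\frac{p_i\cdot(y_i^v(t+1)-y_i^v)}{n\,\nu(p_i)}\ \ge\ \delta_i^v(p_i).
\]
The right side is at least $d_i^v(p_i)$ whenever $d_i^v(p_i)>0$. In \eqref{eq:increase}, take $g^v_{il}=r_v(p_i)\alpha_l(p_i)/3$ if $i\in[n]$ and $d_i^v(p_i)>0$, and take $g^v_{il}=0$ otherwise. This gives \eqref{eq:drift}.

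The variables $U$ and $W$ are defined whether or not the epoch continues. Their conditional means depend only on the common marginal $\lambda$. By \eqref{eq:squares}, \eqref{eq:d} and $\sum_i\zeta^v_{il}\le\frac32$,
\begin{equation}
\label{eq:means}
\E U=\frac13\cdot\frac14=\frac1{12},\qquad
\E W\le\frac19\cdot\frac32\cdot\frac14=\frac1{24}.
\end{equation}
We also need a second moment. Write $U=\sum_iU_i(p_i)$, where $U_i\ge0$ and $\sum_iU_i(p)=\frac1{12}$ for each atom $p$. If the draws are independent, then $\E U^2\le(\E U)^2+\sum_i\E U_i^2\le2/144$. If $\lambda$ has at most $k^2$ atoms, then $U\le k^2/12$. In both cases,
\begin{equation}
\label{eq:second}
\E U^2\le k^2/144 .
\end{equation}

\paragraph{Summation.} Write $U_{(t)}$ and $W_{(t)}$ for the variables attached to time $t$. Within an epoch, the increments of $\Phi$ add up to at most $H$. At the last time of an epoch, \eqref{eq:drift} is unavailable, and we use $U-W\le U\le k^2/12+3U^2/k^2$ instead. So for every integer $m$, in every realization,
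\[
\sum_{t<\min\{\tau,m\}}\Big(U_{(t)}-W_{(t)}-\frac{3U_{(t)}^2}{k^2}\Big)\le J\Big(H+\frac{k^2}{12}\Big).
\]
By \eqref{eq:means} and \eqref{eq:second}, each summand has conditional mean at least $\frac1{12}-\frac1{24}-\frac1{48}=\frac1{48}$. Taking expectations and letting $m\to\infty$ gives
\[
\E\,\tau\le48J\big(H+k^2/12\big)\le440\,Jk^2\log\Lambda=T_0 .
\]
Appendix~\ref{sec:potential} allows arbitrary initial polyhedra. Hence the same bound holds for the remaining time after any history. By Markov's inequality, each block of $\lceil2T_0\rceil$ rounds ends with gap at most $\eps$ with conditional probability at least $\frac12$. The tail bound follows. \qed

\subsection{Proof of Lemma~\ref{lem:clear}}
\label{pf:clear}

Put $\Sigma_0=\Sigma$. At step $j$, evaluate $Z$ at the centroid $p_j$ of $\Sigma_{j-1}$, and set $\Sigma_j=\{q\in\Sigma_{j-1}:q\cdot Z(p_j)\ge0\}$. Stop when
\[
\max_{q\in\Sigma}\ \min_{s\le j}\ q\cdot Z(p_s)\le\eta .
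\]
If we do not stop at step $j$, then some $q^*\in\Sigma$ has $q^*\cdot Z(p_s)>\eta$ for all $s\le j$. With $c=\eta/(\eta+B)$, it follows that $(1-c)q^*+c\Sigma\subseteq\Sigma_j$. In particular, the next centroid is well defined and interior. Each functional $q\mapsto q\cdot Z(p_s)$ is positive at $q^*$ and nonpositive at $p_s$. Gr\"unbaum's theorem therefore gives $c^{k-1}\le(1-1/e)^j$, which bounds the number of steps.

On stopping, apply the minimax theorem to the game between the $k$ vertices of $\Sigma$ and the points $p_s$. This gives $\lambda$. In a matrix game with $k$ rows, the column player has an optimal strategy with at most $k$ atoms. \qed

\subsection{Proof of Theorem~\ref{thm:large}}
\label{pf:large}

Consider a round that starts at $x$. The average wealth at $p$ is $\max\{h(p),p\cdot\bar x\}\le h(p)+\xi(x)$. Hence $p\cdot Z(p)\le0$. Also $\|Z(p)\|_\infty\le R+1$. Lemma~\ref{lem:clear} applies and gives i). The trades are voluntary, which gives ii).

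Each lottery has at most $k$ atoms, so the algorithm is a price-lottery process under either kind of draw. By Theorem~\ref{thm:universal} and Proposition~\ref{prop:gap}, $S(x^T)\le G_T\le\eps$ except with probability $\beta/2$.

It remains to bound the overdraft. Lemma~\ref{lem:clear} gives
\[
\E_\lambda\bar x(p)\le\E_\lambda z(p)+(\xi(x)+\eta)\one,\qquad \E_\lambda z(p)\in\Omega_0 .
\]
If the realized average exceeds $\E_\lambda\bar x(p)$ by at most $\eta$ in every coordinate, then the overdraft rises by at most $2\eta=\eps/T$. Since $\xi(x^0)=0$, it suffices that this happens in all $T$ rounds.

For independent draws, Hoeffding's inequality bounds the failure probability for one coordinate and one round by $\exp(-2n\eta^2/R^2)\le\beta/(2kT)$. A union bound completes this case.

For balanced draws, \eqref{eq:round} consists of $n+k$ equations, so a vertex has at most $n+k$ nonzero entries. Every row has at least one, so at most $k$ rows have more than one. Only these agents make a random choice once the vertex is drawn. The deviation is therefore always at most $kR/n\le\eta$. \qed

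\subsection{Proof of Lemma~\ref{lem:line}}
\label{pf:line}

Put $\rho=\eta/(5k)$. We first show how to find, for any $u\in[0,3n]^k$, a price $p\in\Delta$ with
\begin{equation}
\label{eq:support}
p\cdot y\le p\cdot u+\rho\quad\Longrightarrow\quad f(y)\le f(u)+4k\rho .
\end{equation}
Let $\kappa=\rho/(4kn)$ and $\Sigma=\{p\in\Delta:p\ge\kappa\one\}$. Let $d(p)$ be the agent's choice from the budget $(p,\,p\cdot u+\rho)$, and let $Z(p)=d(p)-u-\rho\one$. Then $p\cdot Z(p)\le0$, and the entries of $Z(p)$ lie in $[-4n,4n/\kappa]$. Apply Lemma~\ref{lem:clear} with accuracy $\rho$, at a cost of $O(k\log(kn/\eta))$ probes.

Testing the vertex $\kappa\one+(1-k\kappa)e_l$ of $\Sigma$ gives $(1-k\kappa)\,\E_\lambda Z_l\le\rho+4nk\kappa=2\rho$. Hence $\E_\lambda d\le u+4\rho\one$. By Assumption~\ref{as:concave},
\[
\E_\lambda\big[f(d(p))-f(u)\big]\le f(\E_\lambda d)-f(u)\le4\rho .
\]
The integrand is nonnegative, because $u$ is affordable. An atom $p$ of weight at least $1/k$ therefore has $f(d(p))\le f(u)+4k\rho$. This is \eqref{eq:support}.

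Write $p_r$ for the price so obtained at $u=x^r$. Call $r$ \emph{rising} if $p_r\cdot(c-x)>0$. If $r$ is rising, then $p_r\cdot x\le p_r\cdot x^r$, so $f(x^r)\ge f(x)-\eta$ by \eqref{eq:support}. By concavity, i) then holds with $s=r$.

If $0$ is not rising, return $(0,p_0)$. Otherwise, if $1$ is rising, return $(1,p_1)$. In both cases i)--iii) hold. In the remaining case, bisect $O(\log(kn/\eta))$ times. This finds a rising $s$ and a non-rising $s'>s$ with $\|x^{s'}-x^s\|_\infty\le\rho$. Return $s$ and the convex combination $p$ of $p_s$ and $p_{s'}$ with $p\cdot(c-x)=0$. Then i) and ii) hold.

For iii), let $f(y)>f(x^s)+\eta$. By the Lipschitz bound, $f(y)>f(x^{s'})+4k\rho$ as well. So \eqref{eq:support} gives $p_s\cdot y>p_s\cdot x^s$ and $p_{s'}\cdot y>p_{s'}\cdot x^{s'}+\rho\ge p_{s'}\cdot x^s$. Hence $p\cdot y\ge p\cdot x^s$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{pf:exact}

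The designer maintains a feasible allocation $x$, initially $x^0$, and polyhedra $Y_i\ni x_i$, initially $\reals^k_+$. It proceeds in steps. A step changes $x$ and \emph{cuts} some agents. An agent is cut only when her new bundle $x_i$ is the stopping point of a line search from Lemma~\ref{lem:line}. Her set $Y_i$ is then intersected with $\{y:p\cdot y\ge p\cdot x_i\}$, where $p$ is the price returned by that search. In particular, $Y_i+\reals^k_+=Y_i$ always. All searches use a tolerance $\eta$ that is fixed at the end of the proof.

Apply Appendix~\ref{sec:potential} to these sets, with time counted in steps, with accuracy $\eps_1=\eps/(4kn)$, and with $\Lambda=2n$. The designer stops at time $\tau$. Within an epoch, put
\[
\|u\|=\frac1n\sum_l|q_l\cdot u|,\qquad\gamma=\frac1{80},\qquad\delta=\frac1{16k^2}.
\]

\paragraph{Stages.} Each epoch is divided into stages. At the start of a stage, freeze the minimizing witnesses $(y^v,z^v)$ and the \emph{masses}
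\[
m_i=\frac1n+\|x_i-o_i\|+\sum_{v\in V}\|y_i^v-o_i\| .
\]
Applying \eqref{eq:mass} to $(x,\bar x)$ and to the witnesses gives
\[
1\le\sum_im_i\le1+k+2k(k+\tfrac12)\le4k^2 .
\]
Let $B_i^v$ be the $\|\cdot\|$-ball of radius $\delta m_i$ about $y_i^v$. Agent $i$ is \emph{active} as long as, for every $v$, the current $Y_i$ meets the concentric ball of half that radius. All agents are active at the start. The stage ends when the epoch ends, or when the inactive agents have total mass at least $\gamma$.

For an active agent, $Y_i\cap B_i^v$ contains a cube of side $n\eps_1\delta m_i/(2k)$. This follows from $Y_i+\reals^k_+=Y_i$ and \eqref{eq:qbound}. Since $|\det(q_1,\dots,q_k)|\ge1$, the volume of $B_i^v$ is at most $(2n\delta m_i)^k$. Therefore
\begin{equation}
\label{eq:vol}
\mathrm{vol}(Y_i\cap B_i^v)\ge\Big(\frac{\eps_1}{4k}\Big)^k\,\mathrm{vol}(B_i^v).
\end{equation}
Let $c_i^v$ be the centroid of the current body $Y_i\cap B_i^v$.

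Each $x_i$ will move only toward convex combinations of the $c_i^v$. Hence $x_i$ stays in $Y_i$. Moreover, the points $x_i$, $y_i^v$ and $c_i^v$ stay within $2m_i$ of $o_i$ during the stage, and so within $4m_i$ of one another.

These points also lie in $[0,3n]^k$, as Lemma~\ref{lem:line} requires. Indeed, \eqref{eq:span} gives $\|b_j\|_\infty\le2$. Thus $\bar y^v\le2\cdot\one$, and $\|u\|_\infty\le2n\|u\|$ for all $u$. So $y_i^v\le2n\one$, and $B_i^v$ has $\|\cdot\|_\infty$-radius at most $n/2$. Feasibility gives $x_i\le n\one$.

\paragraph{One step.} Call an active agent \emph{light} if $m_i<\gamma$, and \emph{heavy} otherwise. For each light agent, run the line search toward each of her $2k$ centroids. Let $s_i$ be the smallest stopping fraction, attained at $v(i)$. Define a set $I$, a set $M$ of \emph{movers*, and a fraction $s$ as follows.
\begin{itemize}
\item[-] If the light agents have mass at least $\gamma$, sort them by increasing $s_i$. Let $I$ be the shortest initial segment with mass at least $\gamma$. Its mass is less than $2\gamma$. Let $s=\max_{i\in I}s_i$, and let $M$ consist of all other active agents.
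\item[-] Otherwise, let $I=\emptyset$ and $s=1$, and let $M$ consist of the heavy agents. This set is nonempty, because the total mass is at least $1>2\gamma$.
\end{itemize}
In both cases the agents outside $M$ have mass less than $3\gamma$. Also, all $2k$ stopping fractions of a light mover are at least $s$.

For a distribution $\mu$ on $V$, write $c_i^\mu=\sum_v\mu_vc_i^v$ and $z^\mu=\sum_v\mu_vz^v$. Put
\[
z^+=\bar x+s(z^\mu-\bar x),\qquad
x_i^+=\begin{cases}
x_i+s_i(c_i^{v(i)}-x_i),&i\in I,\\
x_i+s(c_i^\mu-x_i),&i\in M,\\
x_i,&\text{otherwise.}
\end{cases}
\]
Note that $z^+\in\Omega$. We claim that $\mu$ can be chosen so that $\bar x^+=z^+$, which makes $x^+$ feasible. This is clear if $s=0$. If $s>0$, then $(\bar x^+-z^+)/s$ is affine in $\mu$. At the point mass on $v$ it equals $v+\omega_v$, where
\[
n\,\omega_v=\sum_{i\in M}(c_i^v-y_i^v)-\sum_{i\notin M}(y_i^v-x_i)+\sum_{i\in I}\frac{s_i}{s}(c_i^{v(i)}-x_i).
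\]
Consequently,
\[
\sum_l|q_l\cdot\omega_v|=\|n\,\omega_v\|\le4k^2\delta+12\gamma+8\gamma=\frac12 .
\]
If $0$ were outside the convex hull of the points $v+\omega_v$, some linear functional $\ell$ would be negative on all of them. Normalize it so that $\max_j|\ell(b_j)|=1$. Then $|\ell(\omega_v)|\le\frac12$ for all $v$, while $\ell(v)=\frac12$ for some $v\in V$. This contradiction proves the claim.

With this $\mu$, run the line search for each heavy agent toward $c_i^\mu$. Let $s'$ be the smallest of their stopping fractions, with $s'=\infty$ if there is no heavy agent.
\begin{itemize}
\item[-] If $I\ne\emptyset$ and $s'\ge s$, move to $x^+$ and cut all agents in $I$.
\item[-] Otherwise, $s'\le s$ and $s>0$. Move to $x+(s'/s)(x^+-x)$, and cut a heavy agent attaining $s'$.
\end{itemize}
The new allocation is feasible. By Lemma~\ref{lem:line}~i) and concavity, no utility drops by more than $\eta$. The agents who are cut have total mass at least $\gamma$. For each of them, Lemma~\ref{lem:line}~ii) gives some $v$ with $p\cdot c_i^v\le p\cdot x_i$, where $x_i$ is her new bundle. By Gr\"unbaum's theorem, the cut multiplies the volume of $Y_i\cap B_i^v$ by at most $1-1/e$.

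\paragraph{Number of steps.} Write $L=\log(kn/\eps)$. By \eqref{eq:vol}, an agent is cut $O(k^2L)$ times in a stage. The total mass is at most $4k^2$, and each step cuts mass at least $\gamma$. So a stage has $O(k^4L)$ steps.

Suppose that a stage ends while its epoch continues. For each inactive agent $i$, there is a $v$ for which her part of the new minimizing witness is at distance at least $\delta m_i/2$ from the frozen $y_i^v$. Thus the coordinates $\zeta^v_{il}$ have changed by at least $\gamma\delta/2$ in total absolute value. In \eqref{eq:increase}, let each $g^v_{il}$ have the sign of the change and magnitude $g=\gamma\delta/(16k^2)$. Over the stage, $\Phi$ rises by at least
\[
\frac{g\gamma\delta}{2}-4k^2g^2=\frac{(\gamma\delta)^2}{64k^2},
\]
which is a constant multiple of $k^{-6}$. An epoch therefore has $O(k^6H)=O(k^8L)$ stages. There are $O(kL)$ epochs. So the number of steps is at most some $N=O(k^{13}L^3)$ that does not depend on $\eta$.

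Set $\eta=\eps/(4N+4)$. In each step an agent undergoes at most $2k$ line searches, and different agents are probed in parallel. A step thus takes $O(k^2L^2)$ probing rounds, for a total of $O(k^{15}L^5)$.

\paragraph{Correctness.} Feasibility is maintained, which gives i). Between any time and the end, a utility drops by at most $N\eta<\eps/4$, which gives ii).

Suppose that a feasible allocation $y$ violates iii). Let $a=\eps/(2n)$ and $y'=(1-a)y$. Since $y_i\le n\one$, we have $f_i(y_i')\ge f_i(x_i)+\eps/2$. This exceeds agent $i$'s utility at every earlier time by more than $\eta$. By Lemma~\ref{lem:line}~iii), $y_i'$ survives every cut, so $y_i'\in Y_i^\tau$.

Each $e_l$ lies in $\Omega$, so $\one/k\in\Omega$. By convexity, $\bar y'+(a/k)\one\in\Omega$. Hence $G_\tau\ge a/k=2\eps_1$, which contradicts the stopping rule. \qed

\end{document}
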